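# Limits of Externality Corrections in Reward-Rate Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal externality corrections let the potential-level Dinkelbach iteration optimize the social reward rate of a congestion game, provided every inner problem is solved globally. We study the worst-case performance of this iteration when its inner step only reaches a Nash equilibrium, allowing any correction that is local to each resource. Aggregate rewards are assumed nondecreasing and concave. For load-independent execution times, we determine the entire frontier between the price of anarchy and the price of stability. Every correction that preserves optimality has arbitrarily inefficient fixed points, and the largest fraction of the optimal rate that can be guaranteed is $0.52239\ldots$, the root of a quartic. Under the marginal correction, optimality against coalitions of at most $\kappa$ of the $N$ agents guarantees exactly $(\kappa-1)/(N-1)$. For execution times that are polynomials of degree at most $d$ with nonnegative coefficients, the best correction loses a factor $d^{1+o(1)}$ beyond the loss of optimal local tolls in additive games. A different outer update removes this factor.

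**Index Terms.** Reward-rate congestion games, Dinkelbach iteration, price of anarchy, utility design.

## I. Introduction

Teams of agents that share resources are often evaluated by the reward they collect per unit of execution time. Abdelraouf, Srivastava, and Gupta [1] model this setting as a reward-rate congestion game. They apply the Dinkelbach transformation [2] to obtain a game with a Rosenthal potential [3], and they correct each resource by its marginal externality. The resulting iteration reaches the optimal social reward rate if the potential is maximized globally at every step.

As noted in [1], a Nash equilibrium need not maximize the potential. Decentralized better responses, however, guarantee only an equilibrium. This raises two questions: how much reward rate is lost without global maximization, and how much can a better correction recover?

For additive objectives, such questions are well understood. In coverage games, marginal contributions make the optimum an equilibrium and give every equilibrium at least half of the optimal welfare. Gairing [4] raised the second guarantee to $1-1/\mathrm e$, and Chandan et al. [5] extended it to concave welfare. The closest work to ours is by Ramaswamy et al. [6], who determined the trade-off between the best and worst equilibria of singleton coverage games. Paccagnan et al. [7] obtained optimal local tolls for additive congestion costs, and the corresponding trade-off is studied in [8]. Local search on a modified potential also appears in submodular maximization [9], [10]. These results do not settle the reward-rate problem, because the transformed potential has no fixed sign and its parameter depends on the current profile.

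This paper makes three contributions, all for nondecreasing concave aggregate rewards and general action sets. First, for load-independent times and $0\le\alpha\le\beta\le1$, we show that a local correction can guarantee a fraction $\alpha$ of the optimal rate at every fixed point and a fraction $\beta$ at the best one if and only if
$$
\beta\,\Theta(\alpha)\le1,\qquad \Theta(\alpha):=\max\{1+\alpha,\ \alpha^2+3\alpha,\ \alpha^3+6\alpha^2+6\alpha-3\}. \tag{1}
$$
In particular, $\beta=1$ forces $\alpha=0$, whereas $\alpha=1/2$ is possible in additive coverage games. Second, for the same games, we compute the exact guarantee of the correction in [1] for every coalition size. Third, for polynomial times, we determine the best price of anarchy, relative to that of additive games, up to a factor $d^{o(1)}$.

The proofs use the smoothness argument [11], truncated recursions as in [6], cyclic instances and a recursion from the linear-programming approach of [7], and averaging over coalitions as in [12]. The additional difficulty is that the guarantee for a ratio depends on products of sums over resources.

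## II. Local Corrections and Stationary Profiles

Each of $N$ agents selects a nonempty set $a_i\in\mathcal A_i$ from a finite set of resources. Let $n_e(a)$ be the load of resource $e$ under the profile $a$. At load $k$, each user of $e$ receives reward $r_e(k)$ and spends time $t_e(k)>0$. Put $B_e(k)=kr_e(k)$ and $H_e(k)=kt_e(k)$, both zero at $k=0$, and define
$$
R(a)=\sum_eB_e(n_e(a)),\qquad T(a)=\sum_eH_e(n_e(a)),\qquad \eta(a)=\frac{R(a)}{T(a)}.
$$
The optimal social reward rate is $\rho^\star=\max_a\eta(a)$. Let $\mathcal G_d$ be the class of games with $\rho^\star>0$ in which every $B_e$ is nondecreasing and concave, and every $t_e$ is a polynomial of degree at most $d$ with nonnegative coefficients.

A *local correction* is any map that replaces each pair $(r_e,t_e)$ by a pair $(f_e,g_e)$ of real sequences with $g_e>0$. It depends on nothing else in the game, and it need not be linear or monotone. We write $F(k)=\sum_{j=1}^kf(j)$ and $G(k)=\sum_{j=1}^kg(j)$, and set
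$$
\Phi_R(a)=\sum_eF_e(n_e(a)),\qquad \Phi_T(a)=\sum_eG_e(n_e(a)),\qquad P(a)=\frac{\Phi_R(a)}{\Phi_T(a)}.
$$
The transformed game at parameter $\rho$ has resource payoffs $f_e-\rho g_e$ and exact potential $\Phi^\rho=\Phi_R-\rho\Phi_T$. The potential-level iteration selects a profile $a^k$ in the game at $\rho_k$ and then sets
$$
\rho_{k+1}=P(a^k). \tag{2}
$$
The *marginal correction* of [1] has $F_e=B_e$ and $G_e=H_e$, so that $P=\eta$.

Call $a$ *stationary* if it is a pure Nash equilibrium at $\rho=P(a)$. At this parameter,
$$
\Phi^\rho(a')-\Phi^\rho(a)=\Phi_T(a')\bigl(P(a')-P(a)\bigr).
$$
Hence $a$ is stationary exactly when no unilateral deviation raises $P$. If each inner step follows strict better responses from the previous profile, then (2) terminates at a stationary profile. Conversely, the iteration never leaves a stationary initial profile.

More generally, $a$ is *$\kappa$-stationary* if no deviation by at most $\kappa$ agents raises $P$. The case $\kappa=N$ corresponds to global inner maximization.

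The prices of anarchy and stability of a correction are
$$
\mathrm{PoA}_d=\inf_{\mathcal G_d}\ \min_{a\text{ stationary}}\frac{\eta(a)}{\rho^\star},\qquad
\mathrm{PoS}_d=\inf_{\mathcal G_d}\ \max_{a\text{ stationary}}\frac{\eta(a)}{\rho^\star}.
$$
Both lie in $[0,1]$, and larger values are better.

For integers $x,y\ge0$, define
$$
S_F(x,y)=F(x)-xf(x)+yf(x+1),
$$
where terms such as $xf(x)$ vanish at $x=0$. Given profiles $a$ and $o$, let $S_R=\sum_eS_{F_e}(n_e(a),n_e(o))$, and define $S_T$ in the same way from $G_e$.

**Lemma 1.** Suppose every $f_e$ is nonincreasing and every $g_e$ is nondecreasing. If $a$ is a pure Nash equilibrium at $\rho\ge0$, then $S_R-\rho S_T\le\Phi^\rho(a)$ for every profile $o$.

*Proof.* The payoff $u_e=f_e-\rho g_e$ is nonincreasing. Since agent $i$ does not gain by switching to $o_i$,
$$
\sum_{e\in a_i}u_e(n_e(a))\ge\sum_{e\in o_i}u_e(n_e(a)+1).
$$
Summing over $i$ gives the claim. ∎

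## III. Anarchy–Stability Frontier for Load-Independent Times

The function $\alpha\Theta(\alpha)$ is strictly increasing on $[0,1]$. It equals one at $\alpha^\star=0.52239\ldots$, the positive root of
$$
\alpha^4+6\alpha^3+6\alpha^2-3\alpha-1=0.
$$
We first show that (1) is necessary.

**Theorem 1.** If a local correction has $\mathrm{PoA}_0\ge\alpha>0$ and $\mathrm{PoS}_0\ge\beta>0$, then $\beta\Theta(\alpha)\le1$. In particular, $\mathrm{PoA}_0\le\alpha^\star$. The same holds if both prices are defined using $\kappa(N)$-stationary profiles, where $1\le\kappa(N)=o(N)$.

*Proof.* We use two kinds of resources, both with $t\equiv1$. A *target* has $r(k)=1/k$, and a *delay* has $r\equiv0$. Let $F^0,G^0$ be the corrected partial sums of a target. Let $cv$ and $v>0$ be the corrected reward and time of a delay at load one. Put $F=F^0-cG^0$, and let $f$ denote its increments.

An action will be specified by a set of targets and a rational duration $\tau>0$. The duration is realized by $M\tau$ delays that belong to no other action. If $\tau(a)$ is the total duration, then
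$$
P(a)=c+\frac{\sum_eF(n_e(a))}{Mv\,\tau(a)+\sum_eG^0(n_e(a))}, \tag{3}
$$
where the sums run over targets. As $M\to\infty$ through multiples of the denominators of the durations,
$$
Mv\bigl(P(a)-c\bigr)\to\pi(a):=\frac{\sum_eF(n_e(a))}{\tau(a)},\qquad
M\eta(a)\to\frac{\#\{\text{covered targets}\}}{\tau(a)}.
$$
Strict comparisons of $\pi$ therefore hold for $P$ when $M$ is large.

*Step 1: $F(1)>0$.* Give one agent two actions on the same target, with durations $1$ and $\varepsilon<\alpha$. If $F(1)\le0$, then (3) makes the slower action stationary. Its efficiency $\eta/\rho^\star$ tends to $\varepsilon$, a contradiction. The remaining steps only compare values of $\pi$, so we rescale $F$ to have $F(1)=1$.

*Step 2: $F(x)\le1/\beta$ for every $x\ge2$.* Suppose $F(x)>b>1/\beta$ with $b$ rational. Give each of $x$ agents an action consisting of one common target, with duration $1/x$. The last agent has one alternative, consisting of $W$ new targets, with duration $W/b$.

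In the first profile, $\pi=F(x)$ and the limit of $M\eta$ is $1$. In the second, both quantities tend to $b$ as $W\to\infty$. For large $W$, and then large $M$, only the first profile is stationary. Its efficiency tends to $1/b<\beta$, a contradiction.

*Step 3: $S_F(x,1)\ge\alpha F(x)$ for every $x\ge1$.* Otherwise, $S_F(x,1)<\varepsilon F(x)$ for some rational $\varepsilon\in(0,\alpha)$. Take $N>x$ agents. Create one target $(I,j)$ for each set $I$ of $x$ agents and each agent $j\notin I$. Agent $i$ has two actions:

- a slow action, containing the targets with $i\in I$, with duration $1$;
- a fast action, containing the targets with $j=i$, with duration $\varepsilon$.

The all-slow and all-fast profiles both cover every target. Hence the all-slow profile has limiting efficiency at most $\varepsilon$.

Let $s\ge1$ agents switch from slow to fast, and put $p=s/N$ and $\sigma=(s-1)/(N-1)$. For a uniformly random target, each of its $x+1$ agents switches with probability $p$, and each pair switches with probability $p\sigma$. The mean value of $F$ over targets is therefore
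$$
F(x)+p\bigl(f(x+1)-xf(x)+O(\sigma)\bigr),
$$
where the implied constant depends only on $F$ and $x$. Up to a fixed positive factor, the switch changes $\pi$ from $F(x)$ to
$$
\frac{(1-p)F(x)+p\bigl(S_F(x,1)+O(\sigma)\bigr)}{1-p+p\varepsilon}.
$$
For large $N$, this is less than $F(x)$ for every $s\le\kappa(N)$. The all-slow profile is then $\kappa(N)$-stationary for large $M$, a contradiction.

Step 3 reads $F(x+1)\ge(x+\alpha)F(x)-xF(x-1)$. Consequently,
$$
\begin{aligned}
F(2)&\ge1+\alpha,\\
F(3)&\ge(2+\alpha)F(2)-2\ge\alpha^2+3\alpha,\\
F(4)&\ge(\alpha^2+5\alpha+3)F(2)-6-2\alpha\ge\alpha^3+6\alpha^2+6\alpha-3.
\end{aligned}
$$
Step 2 now gives $\beta\Theta(\alpha)\le1$. Since $\mathrm{PoS}_0\ge\mathrm{PoA}_0$, we may take $\beta=\alpha$, which gives $\alpha\le\alpha^\star$. ∎

Thus, a correction with $\mathrm{PoS}_0=1$ has $\mathrm{PoA}_0=0$. Omitting the correction does not help: then $F(x)=\sum_{j\le x}1/j$ is unbounded, and Step 2 gives $\mathrm{PoS}_0=0$.

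We next construct corrections that attain the bound. Let $\tilde r(k)=B(k)-B(k-1)$ be the marginal reward. Given a nonincreasing sequence $\varphi_j$ with limit zero, define
$$
f(k)=\sum_{j\ge1}(\varphi_j-\varphi_{j+1})\,\tilde r\bigl(\max\{k-j+1,1\}\bigr). \tag{4}
$$
This sequence is nonnegative, nonincreasing, and linear in $B$.

Every nondecreasing concave $B$ with $B(0)=0$ is a nonnegative combination of the functions $\min\{k,\ell\}$, $\ell\in\{1,2,\dots,\infty\}$. The coefficients are $\tilde r(\ell)-\tilde r(\ell+1)$ for finite $\ell$ and $\lim_k\tilde r(k)$ for $\ell=\infty$. For $B(k)=\min\{k,\ell\}$, equation (4) gives
$$
f(k)=\varphi_1\quad(k\le\ell),\qquad f(\ell-1+j)=\varphi_j\quad(j\ge1). \tag{5}
$$

Fix $\alpha\in[0,\alpha^\star]$, write $z^+=\max\{z,0\}$, and choose
$$
\varphi_1=1,\qquad \varphi_{j+1}=\bigl(j\varphi_j-(1-\alpha)\Theta_j\bigr)^+,\qquad \Theta_j=\varphi_1+\dots+\varphi_j. \tag{6}
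$$
Then
$$
\varphi_2=\alpha,\qquad\varphi_3=(\alpha^2+2\alpha-1)^+,\qquad\varphi_4=(\alpha^3+5\alpha^2+3\alpha-3)^+.
$$
Since $\alpha<0.53$, we have $\varphi_3\le\min\{\alpha,0.35\}$ and $\varphi_4<0.15$. Thus $4\varphi_4<1-\alpha^2$, and $\varphi_j=0$ for $j\ge5$. Also, $\varphi_4>0$ requires $\alpha>1/2$, in which case $\varphi_3>1/4$. The sequence is therefore nonincreasing, and its sum is $\Theta(\alpha)$. Finally, $\varphi_2-\varphi_3\le1-\alpha-\alpha^2$ and $\varphi_3\le1-\alpha$, so $\varphi_j-\varphi_{j+1}\le1-\alpha$ for all $j$.

**Lemma 2.** The correction (4), (6) satisfies $B\le F\le\Theta(\alpha)B$. For every $\theta\in[1,\Theta(\alpha)]$ and all integers $x,y\ge0$,
$$
S_F(x,y)-\alpha F(x)\ge\alpha\theta\bigl(B(y)-B(x)\bigr). \tag{7}
$$

*Proof.* By linearity, take $B(k)=\min\{k,\ell\}$. We have $F(k)=k$ for $k\le\ell$, and $F(\ell-1+j)=\ell-1+\Theta_j$. This gives the first claim.

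If $x<\ell$, the left side of (7) is $y-\alpha x$. The inequality follows from $\alpha\le\alpha\theta\le1$.

If $x=\ell-1+j$ with $j\ge1$, the left side equals
$$
(y-\ell)\varphi_{j+1}+(\ell-1)\bigl[1-\alpha-\varphi_j+\varphi_{j+1}\bigr]+\bigl[(1-\alpha)\Theta_j-j\varphi_j+\varphi_{j+1}\bigr].
$$
Both brackets are nonnegative. Since $0\le\varphi_{j+1}\le\alpha$, the first term is at least $-\alpha\theta(\ell-y)^+$, which is the right side of (7). ∎

**Lemma 3.** Correct the rewards by (4), (6). Suppose every $g_e$ is nondecreasing and, for all profiles $a$ and $o$,
$$
S_T\,T(a)\le\Gamma\,\Phi_T(a)\,T(o). \tag{8}
$$
Then every stationary profile satisfies $\eta(a)\ge\alpha\rho^\star/\Gamma$.

*Proof.* Let $o$ be optimal, and choose $\theta\in[1,\Theta(\alpha)]$ with $\Phi_R(a)=\theta R(a)$. Summing (7) over resources gives $S_R\ge\alpha\theta R(o)$. Lemma 1 at $\rho=P(a)$ and (8) yield
$$
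\alpha\theta R(o)\le S_R\le\frac{\theta R(a)}{\Phi_T(a)}S_T\le\theta\,\Gamma\,\eta(a)\,T(o).
$$
Dividing by $\theta\Gamma T(o)$ proves the claim. ∎

**Theorem 2.** For every $\alpha\in[0,\alpha^\star]$, the correction (4), (6) with $g_e=t_e$ has $\mathrm{PoA}_0\ge\alpha$ and $\mathrm{PoS}_0\ge1/\Theta(\alpha)$.

*Proof.* For load-independent times, $\Phi_T=T$ and $S_T=T(o)$. Lemma 3 therefore applies with $\Gamma=1$. A global maximizer $a$ of $P$ is stationary. For an optimal profile $o$, Lemma 2 gives $\Theta(\alpha)\eta(a)\ge P(a)\ge P(o)\ge\rho^\star$. ∎

Theorems 1 and 2 establish (1). The entire frontier is attained by averaging the marginal reward over at most four consecutive loads.

## IV. Marginal Corrections under Coalitional Deviations

The marginal correction guarantees nothing for $\kappa=1$ and is optimal for $\kappa=N$. The next result covers every intermediate case.

**Theorem 3.** Let $N\ge2$ and $1\le\kappa\le N$. Under the marginal correction, the infimum of $\eta(a)/\rho^\star$ over $\kappa$-stationary profiles of $N$-agent games in $\mathcal G_0$ is $(\kappa-1)/(N-1)$.

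*Proof.* Consider the game of Step 3 with $x=1$. When $s$ agents switch, the limit of $M\eta$ is multiplied by $(1-p+p\sigma)/(1-p+p\varepsilon)$. For rational $\varepsilon>(\kappa-1)/(N-1)$, this factor is less than one for $1\le s\le\kappa$. The all-slow profile is then $\kappa$-stationary for large $M$, which proves the upper bound.

For the lower bound, let $a$ be $\kappa$-stationary and $o$ optimal. Obtain $a'$ by switching a uniformly random set of $\kappa$ agents to their actions in $o$. Put $p=\kappa/N$ and $\sigma=(\kappa-1)/(N-1)$.

Fix a resource with loads $x$ and $y$ under $a$ and $o$, and create $\ell$ slots. Assign $\min\{x,\ell\}$ of its users under $a$ to distinct slots, and do the same for $\min\{y,\ell\}$ of its users under $o$. Call a slot *filled* if its $a$-user stays or its $o$-user switches.

Distinct filled slots correspond to distinct users under $a'$, so at most $\min\{n_e(a'),\ell\}$ slots are filled. A slot is filled with probability $1-p$ if it has only an $a$-user, with probability $p\ge p\sigma$ if it has only an $o$-user, and with probability at least $1-p+p\sigma$ if it has both. Decomposing each $B_e$ as in Section III, with $\ell=N$ in place of $\ell=\infty$, gives
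$$
\mathbb E\,R(a')\ge(1-p)R(a)+p\sigma R(o).
$$
Moreover, $\mathbb E\,T(a')=(1-p)T(a)+pT(o)$. Since $\eta(a')\le\eta(a)$ for every outcome,
$$
0\ge\mathbb E\bigl[R(a')-\eta(a)T(a')\bigr]\ge p\bigl[\sigma R(o)-\eta(a)T(o)\bigr].
$$
Hence $\eta(a)\ge\sigma\rho^\star$. ∎

Thus, the marginal correction secures a constant fraction of the optimum only if the inner step considers joint moves by a constant fraction of all agents.

## V. Polynomial Execution Times

We now compare the iteration (2) with optimal tolling in additive games. For an integer $m\ge1$, call $L$ *admissible* if some real sequence $g$ satisfies
$$
x^m-xg(x)+yg(x+1)\le Ly^m\qquad\text{for all integers }x,y\ge0. \tag{9}
$$
Large values of $L$ are admissible, as the choice $g(x)=2x^{m-1}$ shows. Let $\lambda_m$ be the infimum of the admissible values, and put $L_d=\max_{m\le d+1}\lambda_m$. We have $\lambda_1=1$, attained by $g\equiv1$.

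System (9) is the form, for unboundedly many agents, of the program for optimal local tolls in [7]. The inefficiency factors reported there for $d=1,2,3$ are $2.012$, $5.101$, and $15.551$. Our proofs use only definition (9).

For $m\ge2$ and $L>0$, define
$$
\psi(x+1)=\min_{y\in\{1,2,\dots\}}\frac{x\psi(x)-x^m+Ly^m}{y},\qquad x\ge0. \tag{10}
$$
Then $\psi(1)=L$, and by induction every solution of (9) satisfies $g\le\psi$. Hence $L$ is admissible exactly when $\psi(x)\ge x^{m-1}$ for all $x\ge1$, and in that case $\psi$ solves (9). Each $\psi(x)$ is upper semicontinuous in $L$, so $\lambda_m$ is itself admissible.

**Lemma 4.** Let $m\ge2$ and let $L$ be admissible. Then $\psi$ is nondecreasing, and for $x\ge1$,
$$
\psi(x+1)\le(x+1)\psi(x),\qquad x\psi(x)\le Lx^x.
$$
Moreover, $\lambda_m^{1/m}=\Omega(m/\ln m)$.

*Proof.* Suppose $x\ge1$ is the first index with $\psi(x+1)<c:=\psi(x)$. Since $\psi\to\infty$, some $x'>x$ has $\psi(x')\le c\le\psi(x'+1)$. By (9), the inequality $z^m+(y-z)c\le Ly^m$ holds for every $y$ at $z=x-1$ and at $z=x'$. By convexity in $z$, it also holds at $z=x$. Equation (10) then gives $\psi(x+1)\ge c$, a contradiction.

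Taking $y=1$ in (10) now gives $\psi(x+1)\le x\psi(x)+L\le(x+1)\psi(x)$. Thus $x^m\le x\psi(x)\le Lx\cdot x!\le Lx^x$. For $m\ge3$ and $x=\lfloor m/\ln m\rfloor$, we have $x^x\le\mathrm e^m$, so $L^{1/m}\ge x/\mathrm e$. ∎

**Theorem 4.** There is an absolute constant $C$ such that, for all sufficiently large $d$, every local correction satisfies
$$
\mathrm{PoA}_d\le\frac{C\ln^2d}{d\,L_d}.
$$

The proof starts from a hard additive instance and raises each of its equilibrium loads by one. After reweighting, the more congested profile is stationary under every correction with a positive price of anarchy.

*Proof.* Suppose $\mathrm{PoA}_d=1/\Gamma>0$, and choose $m\le d+1$ with $\lambda_m=L_d$. By Lemma 4,
$$
\lambda_m^{1/m}\ge\lambda_{d+1}^{1/(d+1)}=\Omega(d/\ln d). \tag{11}
$$
In particular, $m\ge2$ for large $d$. A *link* is a resource with $r\equiv0$ and $t(k)=k^{m-1}$. A *prize* has $r\equiv t\equiv1$ and belongs to only one action.

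*Step 1: the form of $P$.* Let $(f,g)$ be the correction of a link, and put $c=f(1)/g(1)$. We claim that $f=cg$. Otherwise, let $x$ be the first load at which this fails. Fix $x-1$ agents on the same $M$ links, and let one more agent either join them or use $M$ other links. The two profiles have $P=F(x)/G(x)\ne c$ and $P=c$. Add one prize to the action with the smaller value. For large $M$, the other profile is stationary and has zero reward, a contradiction.

In any game of links and prizes, it follows that
$$
P(a)=c+\zeta\,\frac{\#\{\text{prizes used in }a\}}{\Phi_T(a)}
$$
for a constant $\zeta$. If $\zeta\le0$, a single agent choosing between a link and a prize can remain on the link. Hence $\zeta>0$.

*Step 2: a cyclic game.* Let $w(x,y)\ge0$ be finitely supported rational weights, and let $\langle\cdot\rangle$ denote the $w$-weighted sum over $(x,y)$. Assume $\langle x\rangle,\langle y\rangle>0$. We claim that, for every $s>0$,
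$$
\langle S_G(x,y)\rangle\ge s\langle G(x)\rangle\quad\Longrightarrow\quad s\langle x^m\rangle\le\Gamma\langle y^m\rangle. \tag{12}
$$

Index the agents by $\mathbb Z_N$, where $N\ge x+y$ on the support of $w$. Agent $i$ has two actions, $a_i$ and $o_i$. For each $(x,y)$ and each $j\in\mathbb Z_N$, create $Mw(x,y)$ links. Place them in $a_{j+1},\dots,a_{j+x}$ and in $o_{j+x+1},\dots,o_{j+x+y}$. Fix a rational $s'\in(0,s)$. Add $Z$ prizes to each $a_i$ and $s'Z$ prizes to each $o_i$, where $Z$ and $s'Z$ are fixed positive integers.

As $M\to\infty$, the values of $M(P-c)/(\zeta Z)$ at $a$ and after one unilateral switch tend, respectively, to
$$
\frac1{\langle G(x)\rangle}\qquad\text{and}\qquad\frac{N-1+s'}{(N-1)\langle G(x)\rangle+\langle S_G(x,y)\rangle}.
$$
Under the hypothesis of (12), the second is smaller, so $a$ is stationary for large $M$. Also, $\eta(o)/\eta(a)\to s'\langle x^m\rangle/\langle y^m\rangle$. Letting $s'\uparrow s$ proves (12).

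*Step 3: a hard additive instance.* Run (10) with the inadmissible value $L=\lambda_m/2$. Let $X\ge1$ be the first index with $\psi(X)<X^{m-1}$. For $x<X$, let $y_x$ attain the minimum in (10), and put $y_X=0$. Define $v_0=1$ and $(x+1)v_{x+1}=y_xv_x$. All sums below are restricted to $0\le x\le X$.

We have $x^m-Ly_x^m\ge x\psi(x)-y_x\psi(x+1)$, with strict inequality at $X$. After multiplication by $v_x$, the right sides telescope to zero. Thus
$$
V:=\sum_xv_xx^m>LY,\qquad Y:=\sum_xv_xy_x^m\ge1.
$$
The recursion for $v_x$ also gives $V=\sum_xv_xy_x(x+1)^{m-1}$.

For $x\ge m$, we have $(x+1)^{m-1}\le\mathrm e\,x^{m-1}$. By Hölder's inequality and (11), these indices contribute at most
$$
\mathrm e\,Y^{1/m}V^{1-1/m}\le\mathrm e\,L^{-1/m}V\le V/2
$$
when $d$ is large. Put $U=\sum_{x<m}v_x(x+1)^m$. Hölder's inequality on the remaining indices gives $V/2\le Y^{1/m}U^{1-1/m}$. Therefore,
$$
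U/Y\ge(L/2)^{1+1/m}. \tag{13}
$$

*Step 4: shifting the loads.* Put $s=1/\lceil1+\ln m\rceil$ and $h_x=\prod_{z=1}^x(1+s/z)^{-1}$. Then $h_x\le1$ for all $x$, and $h_x\ge1/\mathrm e$ for $x<m$. Choose
$$
w(0,1)=s,\qquad w(x+1,y_x)=v_xh_x\quad(0\le x\le X).
$$
Since $g>0$ and $s\le1$, we have
$$
S_G(x+1,y)-sG(x+1)\ge yg(x+2)-(x+s)g(x+1).
$$
It follows that
$$
\langle S_G-sG\rangle\ge sg(1)+\sum_xv_xh_x\bigl[y_xg(x+2)-(x+s)g(x+1)\bigr]=0.
$$
The equality holds because $v_xh_xy_x=v_{x+1}h_{x+1}(x+1+s)$ and $y_X=0$.

Finally, $\langle x^m\rangle\ge U/\mathrm e$ and $\langle y^m\rangle\le2Y$. Equations (11)–(13) give
$$
\Gamma\ge\frac{s}{2\mathrm e}\Bigl(\frac{\lambda_m}4\Bigr)^{1+1/m}=\Omega\Bigl(\frac{d\,L_d}{\ln^2d}\Bigr),
$$
which proves the theorem. ∎

The following construction shows that the exponent of $d$ in Theorem 4 is sharp.

**Lemma 5.** Fix $\delta\in(0,1)$, and put $K=m$ and $\Gamma=m^{1+3\delta}\lambda_m$. For all sufficiently large $m$, there is a positive nondecreasing sequence $g$ such that, for all integers $x,y\ge0$,
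$$
\begin{gathered}
x^m\le KG(x),\qquad S_G(x,y)\le\Gamma y^m,\\
S_G(x,y)+x^m\le\sqrt{\Gamma G(x)y^m}+\frac\Gamma Ky^m+G(x).
\end{gathered} \tag{14}
$$

*Proof.* Throughout, $m$ is large in terms of $\delta$. Run (10) with $L=3\lambda_m$, and note that $L\le\Gamma/K$. Doubling a solution of (9) for $L/2$ gives a solution for $L$. Hence $\psi(x)\ge2x^{m-1}$.

Put $X=\lfloor2m/\ln m\rfloor$. For $1\le x\le X$,
$$
x\psi(x)\le L\mathrm e^{2m},\qquad\psi(x+1)\ge x\psi(x)/14. \tag{15}
$$
The first bound follows from Lemma 4. For the second, the quotient in (10) is at least $x\psi(x)/14$ if $y\le7$, and at least $L8^{m-1}\ge L\mathrm e^{2m}$ if $y\ge8$.

Let $q=\lceil280/\delta\rceil$ and $\mu(x)=(m/x)^{1+\delta}$, so that $2\le\mu\le m^2$ on $[1,X]$. Define
$$
g(x)=\begin{cases}
m^{-\delta(q-x)}\mu(q)\psi(q),&1\le x<q,\\
\mu(x)\psi(x),&q\le x\le X,\\
Dx^{m-1},&x>X,
\end{cases}
\qquad D=\frac{g(X)}{X^{m-1}}\ge4.
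$$
For $x<q$, the ratio $g(x+1)/g(x)$ equals $m^\delta$. For $q\le x<X$, it is at least $q/56$ by (15). In both cases it is at least $5/\delta$. Thus $g$ is increasing, and summing a geometric series gives
$$
G(x)\le(1+\delta/4)\,g(x),\qquad1\le x\le X. \tag{16}
$$
Lemma 4 gives $g(1)\ge Lm^{-\delta q}\ge q^m$ and $m^\delta g(q)\le m^{1+2\delta}Lq^q\le\Gamma$. In particular, $g(x)\ge x^{m-1}$ for all $x\ge1$, which implies the first inequality in (14). We verify the other two in four ranges.

*Range $x=0$.* Here $S_G=yg(1)$, and $g(1)\le g(q)/m\le\Gamma/K$.

*Range $1\le x<q$.* Monotonicity gives $S_G\le yg(x+1)\le\Gamma y^m$. Moreover, $g(x+1)^2\le m^\delta g(q)g(x)\le\Gamma G(x)$, so $S_G\le\sqrt{\Gamma G(x)y^m}$. Also, $x^m\le g(1)\le G(x)$.

*Range $q\le x<X$.* Bernoulli's inequality, the choice of $q$, and (16) give
$$
\mu(x+1)\,x\psi(x)\le\Bigl(x-\frac{(1+\delta)x}{x+1+\delta}\Bigr)g(x)\le xg(x)-G(x).
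$$
Multiplying (9) for $\psi$ by $\mu(x+1)\ge1$ therefore yields
$$
S_G(x,y)+x^m\le\frac{m^{1+\delta}L}{x+1}\,y^m\le\Gamma y^m. \tag{17}
$$
The case $y=0$ of (17) reads $G(x)-xg(x)+x^m\le0$. Together with Lemma 4, it implies
$$
S_G(x,y)+x^m\le yg(x+1)\le y(x+1)G(x). \tag{18}
$$
For $y\le7$, the geometric mean of the first bound in (17) and the last bound in (18) is at most $\sqrt{\Gamma G(x)y^m}$. For $y\ge8$, (15) gives $yg(x+1)\le ym^2L\mathrm e^{2m}\le Ly^m$.

*Range $x\ge X$.* By (16) and an integral bound, $G(x)\le(3+x/m)g(x)\le xg(x)/4$. Also, $x^m\le xg(x)/4$ and $g(x+1)\le\mathrm e^{m/X}g(x)\le2\sqrt m\,g(x)$. Hence
$$
S_G(x,y)+x^m\le Dx^{m-1}\bigl(2\sqrt m\,y-x/2\bigr)\le D(4\sqrt m\,y)^m\le Ly^m.
$$
The second step holds because the preceding expression is positive only if $x<4\sqrt m\,y$. The last step uses $D\le m^2L\mathrm e^{2m}/X^m$, which follows from (15). ∎

**Theorem 5.** As $d\to\infty$, the supremum of $\mathrm{PoA}_d$ over all local corrections is
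$$
\frac1{d^{1+o(1)}L_d}.
$$

*Proof.* Theorem 4 gives the upper bound. For the lower bound, fix $\delta\in(0,1)$, and put $K=d+1$ and $\Gamma=K^{1+3\delta}L_d$. For every $m\le d+1$ covered by Lemma 5, the inequalities (14) remain valid with these constants, since none of $K$, $\Gamma$, and $\Gamma/K$ decreases.

For the finitely many smaller $m$, take $G(x)=x^m$. Then $S_G(x,0)\le0$ by convexity, and $S_G(x,y)=O(y^m)$ uniformly in $x$. Indeed, $S_G=y$ for $m=1$, and $S_G\le my(x+1)^{m-1}-x^m/2$ for $m,x\ge2$. Since $\Gamma/K\to\infty$, these sequences also satisfy (14) for large $d$.

Each $H_e$ is a nonnegative combination of the monomials $x^m$. Let $g_e$ be the same combination of the sequences just chosen. Summing (14) and applying the Cauchy–Schwarz inequality gives $T(a)\le K\Phi_T(a)$, $S_T\le\Gamma T(o)$, and
$$
S_T+T(a)\le\sqrt{\Gamma\Phi_T(a)T(o)}+\frac\Gamma KT(o)+\Phi_T(a).
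$$
We claim that (8) holds with $3\Gamma$ in place of $\Gamma$. Assume $S_T>0$, and consider the largest of the three terms on the right.

- If it is the first, use $4S_TT(a)\le(S_T+T(a))^2\le9\Gamma\Phi_T(a)T(o)$.
- If it is the second, multiply $S_T\le3\Gamma T(o)/K$ by $T(a)\le K\Phi_T(a)$.
- If it is the third, multiply $T(a)\le3\Phi_T(a)$ by $S_T\le\Gamma T(o)$.

Lemma 3 now gives $\mathrm{PoA}_d\ge\alpha^\star/(3\Gamma)$. Since $\delta$ is arbitrary, the result follows. ∎

## VI. A Social-Rate Outer Update

The preceding limits concern the update (2). Under the marginal correction, this update coincides with $\rho_{k+1}=\eta(a^k)$, but under other corrections the two differ. With the latter update, known additive guarantees [4], [5], [7] carry over to reward rates. We include the short argument as a benchmark. A related mixed guarantee for submodular and linear objectives appears in [10].

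Let $\rho_0$ be the social rate of any profile, and let $a^k$ be any pure Nash equilibrium at $\rho_k$. If $\eta(a^k)>\rho_k$, set $\rho_{k+1}=\eta(a^k)$. Otherwise, stop and return the best profile encountered.

**Proposition 1.** For every $d\ge0$, there is a local correction under which this iteration terminates on every game in $\mathcal G_d$, with rate at least $(1-1/\mathrm e)\rho^\star/L_d$.

*Proof.* Put $\gamma=1-1/\mathrm e$, and use (4) with $\varphi_j=\int_0^1z^{j-1}\mathrm e^{-z}\,dz$. This is a multiple of Gairing's rule. It satisfies $\varphi_1=\gamma$ and $\varphi_j-\varphi_{j+1}\le j\varphi_j-\varphi_{j+1}=1/\mathrm e$. We claim that
$$
S_F(x,y)-F(x)\ge\gamma B(y)-B(x).
$$
Take $B(k)=\min\{k,\ell\}$ and apply (5). For $x<\ell$, the left side is $\gamma(y-x)$, which suffices. For $x=\ell-1+j$, it is at least $(y-\ell)\varphi_{j+1}-\ell/\mathrm e\ge\gamma B(y)-\ell$.

Correct each monomial of $H_e$ by a nondecreasing solution of (9) with $L=L_d$. Such a solution is $g\equiv1$ for $m=1$, and Lemma 4 provides one for $m\ge2$. Then $S_G(x,y)-G(x)\le L_dH(y)-H(x)$. By Lemma 1, for an optimal profile $o$,
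$$
R(a^k)-\rho_kT(a^k)\ge\gamma R(o)-\rho_kL_dT(o).
$$
The values $\rho_k$ increase within a finite set, so the iteration stops. At that step the left side is nonpositive. Hence the returned rate $\rho_k$ is at least $\gamma\rho^\star/L_d$. ∎

Thus, changing the outer update raises the attainable guarantee from $\alpha^\star\approx0.522$ to at least $1-1/\mathrm e\approx0.632$ for load-independent times. For polynomial times, it gains a factor $\Omega(d/\ln^2d)$ over every correction used with (2).

## VII. Numerical Example

Consider two robots and two targets. Each robot can visit its own target along a route with 99 delays, or visit the other target with no delay. The slow profile has rate $2/200=0.01$, and the fast profile has rate $1$.

Under the marginal correction at $\rho=0.01$, each robot in the slow profile receives payoff $0$. A unilateral switch duplicates the other robot's target and pays $-0.01$. The iteration therefore stops at one percent of the optimum.

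Under (4), (6) with $\alpha=1/4$, the same switch pays $0.24$. The second robot then also switches, and the optimum is reached. The table lists this correction and several other points of the frontier.

| Price of anarchy $\alpha$ | Price of stability $1/\Theta(\alpha)$ | $(\varphi_1,\varphi_2,\varphi_3,\varphi_4)$ |
|---|---|---|
| $0$ | $1$ | $(1,\ 0,\ 0,\ 0)$ |
| $1/4$ | $4/5$ | $(1,\ 1/4,\ 0,\ 0)$ |
| $\sqrt2-1$ | $1/\sqrt2$ | $(1,\ \sqrt2-1,\ 0,\ 0)$ |
| $1/2$ | $4/7$ | $(1,\ 1/2,\ 1/4,\ 0)$ |
| $0.5224$ | $0.5224$ | $(1,\ 0.5224,\ 0.3177,\ 0.0742)$ |

## VIII. Conclusion

We determined how far local corrections can compensate for replacing global maximization by equilibrium play in the potential-level Dinkelbach iteration, assuming nondecreasing concave aggregate rewards. For load-independent times, the answer is the frontier (1). For polynomial times, the iteration loses a factor $d^{1+o(1)}$ beyond the additive benchmark, and updating with the social rate removes this loss.

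These are worst-case statements about terminal profiles, and we do not claim polynomial running times. The examples use actions with several resources, so the frontier for singleton task allocation remains open. The exact optimal guarantee for each fixed degree $d\ge1$ is also open.
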